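# Exact Rates of Normal Approximation for Differentiable Graph Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djolonga and Krause made the Friedman–Rafsky and $k$-nearest-neighbour tests differentiable by averaging them over a Gibbs measure at temperature $\lambda$. They bounded the distance from the permutation null to the normal law by $O((nk^3+kS_2+S_3+L_4)/\sigma^3)$, where $S_2,S_3,L_4$ are weighted subgraph counts and $\sigma^2$ is the null variance. In any fixed dimension $d$ we improve this to $O(k/\sigma)$, for every data set and every temperature. We then find the exact order of the error for equal samples from densities bounded above and below on a convex body. The null is asymptotically normal if and only if $\lambda\to0$. For $2\le k=o(n)$ the error has order $\min\{1,\lambda^{d/2}+\sqrt{k/n}\}$. For the Friedman–Rafsky and 1-nearest-neighbour tests we determine the order outside one logarithmic window of temperatures. A little smoothing lowers their error from the classical $n^{-1/2}$ to $n^{-1}$.

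## 1 Introduction

We are interested in how well a smoothed two-sample statistic can be calibrated without running a permutation test. Given $n_1$ points from $P$ and $n_2$ points from $Q$, a graph test builds a neighbourhood graph on all $n=n_1+n_2$ points, and rejects $P=Q$ if few edges join the two samples. Djolonga and Krause [1] replace the graph by a random one, drawn from a Gibbs measure, and take the expected count. The standardized count is differentiable in the data and serves as a loss for implicit generative models. Their main theorem supports reading this loss as a $p$-value, by bounding its distance from normality.

That bound involves the variance and three subgraph counts, whose dependence on the temperature was left open. We show that the expected degrees are $O(k)$ at all temperatures, whatever the positions of the points. This leads to the bound $O(k/\sigma)$, and to a central limit theorem without density or moment assumptions. Our main result, Theorem 3, then gives matching upper and lower bounds in the Wasserstein and Kolmogorov distances. It shows that normality fails at every fixed temperature when the samples have equal size. It also shows that the error need not be monotone in the temperature.

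**Related work.** The classical tests were analysed by Friedman and Rafsky [2], Schilling [3] and Henze [4]. The bound in [1] applies a theorem of Barbour and Eagleson [5]. Zhu and Chen [6] extended permutation normality to much denser unweighted graphs. For weighted graphs, Wu et al. [7] obtain Gaussian limits under spectral and degree conditions, and a non-Gaussian approximation when a few eigenvalues dominate. Athreya et al. [8] characterize normality for unweighted graphs with independent labels. They cover the classical undirected nearest-neighbour test with $k=o(n)$, and leave the precise rate open. Error bounds for general doubly indexed permutation statistics are given by Zhao et al. [9] and Liu, Shao and Xu [10]. The latter bound retains a term of the form $n(\text{degree}/\sigma)^3$. As far as we know, neither the degree bound nor the exact rates below were available for the smoothed tests.

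Several of our ideas have precedents. For kernel statistics, the contrast between shrinking and fixed bandwidths is well known [11, 12]. Generic coefficients are known to improve the Berry–Esseen rate for independent sums [13, 14]. We use cones as Stone [15] did, and obtain lower bounds from the third and fourth cumulants as in [16]. The auxiliary Lemma 1 adapts the induction of Barvinok and Soberón [17], and follows the familiar route from zero-free regions to cumulants to normal approximation [18, 19]. At high temperature we use a version of the resistance approximation of von Luxburg, Radl and Hein [20].

## 2 Smoothed Graph Tests

Fix a norm on $\mathbb R^d$, points $x_1,\dots,x_n$ and a temperature $\lambda>0$. For $i\ne j$ put
$$\ell_{ij}=\|x_i-x_j\|,\qquad w_{ij}=\mathrm e^{-\ell_{ij}/\lambda},\qquad Z_i=\sum_{l\ne i}w_{il}.$$
All weight matrices have zero diagonal.

**Friedman–Rafsky (FR).** Draw a spanning tree $U$ with probability proportional to $\prod_{e\in U}w_e$. Let $m_{ij}=\mu_{ij}=\Pr(ij\in U)$. For this test we set $k=1$, and also write $\mu_{j\to i}$ for $\mu_{ij}$.

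**$k$-nearest neighbours ($k$-NN).** Each vertex $i$ independently draws a set $U_i$ of $k$ other vertices, with probability proportional to $\prod_{j\in U_i}w_{ij}$. Let $U$ consist of the directed edges $j\to i$ with $j\in U_i$. Put $\mu_{j\to i}=\Pr(j\in U_i)$ and $m_{ij}=\mu_{i\to j}+\mu_{j\to i}$.

**The permutation null.** Let $s\in\{\pm1\}^n$ be uniform among the vectors with $n_1$ positive entries. The statistic and its standardization are
$$T=\frac12\sum_{i<j}m_{ij}(1-s_is_j),\qquad \bar T=\frac{T-\mathbb E_sT}{\sigma},\qquad \sigma^2=\operatorname{Var}_sT,$$
with $\bar T=0$ if $\sigma=0$. Let $d_W$ and $d_K$ be the Wasserstein-1 and Kolmogorov distances between $\mathcal N(0,1)$ and the law of $\bar T$ given the points. With $\bar\mu=m/2$, the result that we improve reads as follows.

**Theorem 1** ([1, Theorem 4]). *If $n_1/n$ has a limit in $(0,1)$, then*
$$d_W=O\big((nk^3+kS_2+S_3+L_4)/\sigma^3\big),$$
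*where $S_2=\sum\bar\mu_{ij}\bar\mu_{il}$, $S_3=\sum\bar\mu_{ij}\bar\mu_{il}\bar\mu_{iq}$ and $L_4=\sum\bar\mu_{ij}\bar\mu_{jl}\bar\mu_{lq}$.*

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. For random data, "w.h.p." means with probability tending to one. We write $X_n\asymp_Pa_n$ if both $X_n/a_n$ and $a_n/X_n$ are bounded in probability. The proofs are in Appendix A.

## 3 The Distance to Normality

Our first result assumes nothing about the points.

**Theorem 2.** *Let $n_1,n_2\ge\max\{2,\alpha n\}$ with $\alpha>0$. For both tests, every norm, every set of points in $\mathbb R^d$, every $\lambda>0$ and every $k<n$,*
$$d_W+d_K\le C\,k/\sigma,$$
*where $C$ depends only on $d$ and $\alpha$.*

We shall see that $\sigma^2\le Cnk^2$. In fixed dimension, the new bound is therefore at most a constant times the first term of Theorem 1.

**Corollary 1.** *Draw independent i.i.d. samples from any $P$ and $Q$ such that $P+Q$ has infinite support. If $n_1/n$ has a limit in $(0,1)$, $k=o(n)$ and $\lambda\to0$, then $d_W+d_K\to0$ in probability.*

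**Exact rates.** Call the data *regular* if:

- the norm is Euclidean;
- the two samples are independent and i.i.d., with $n_1=n_2$;
- $P$ and $Q$ are supported on a convex body $\Omega$, and have densities bounded away from $0$ and $\infty$ on it.

We allow $P\ne Q$. The typical spacing between points is $n^{-1/d}$, so we measure the temperature by
$$\tau=\lambda n^{1/d}.$$

**Theorem 3.** *Let the data be regular, let $k=o(n)$, and let $\lambda=\lambda_n>0$. There is a constant $K=K(P,Q)$ such that the following hold for both tests, and for both $d_*=d_W$ and $d_*=d_K$.*

*(a) If $k\ge2$, or if $\tau$ is bounded away from zero, then*
$$d_*\asymp_P\min\big\{1,\ \lambda^{d/2}+\sqrt{k/n}\big\}.$$

*(b) If $k=1$ and $K(\log n)/n\le\tau\le1$, then*
$$d_*\asymp_P\frac{\tau}{\sqrt n}+\frac1n .$$

*(c) If $k=1$ and $n\tau\to0$, then $d_*\asymp_Pn^{-1/2}$.*

The classical tests are covered by letting $\lambda_n$ tend to zero fast enough. In the window between (b) and (c) we prove only that the order lies between $n^{-1}$ and $n^{-1/2}$.

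To compare with Theorem 1, take $k$ fixed, $\tau\ge1$ and $\lambda\to0$. The proof gives $\sigma^2\asymp_P\lambda^{-d}$. The earlier bound is then at least of order $n\lambda^{3d/2}$, while the true error has order $\lambda^{d/2}$. In the range $K(\log n)/n\le\tau\le n^{-1/2}$ with $k=1$, the earlier bound is at least of order $n^{-1/2}$, while the true error has order $n^{-1}$.

Part (a) also corrects the discussion following Theorem 1 in [1]. It is argued there that $\sigma^2$ grows at least linearly when $n_1=n_2$, so that slowly growing degrees imply normality. However, the coefficient $1-\chi_2$ in the variance formula used there equals $-1/(n-3)$, which is negative. At a fixed temperature and fixed $k$, the degrees are bounded and normality fails. Theorem 1 itself is unaffected.

**From weights to distances.** The next three lemmas hold for any symmetric non-negative matrix $m$. Define
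$$D=\max_i\sum_jm_{ij},\qquad M_r=\sum_{i<j}m_{ij}^r,\qquad \Gamma_r=\sum_{r\text{-cycles }\mathcal C}\ \prod_{e\in\mathcal C}m_e,$$
where each undirected cycle is counted once. Let $\kappa_r$ be the cumulants of $T$, let $\gamma_r=\kappa_r/\sigma^r$, and let $\phi(t)=\mathbb E_s\mathrm e^{\mathrm it\bar T}$.

**Lemma 1.** *Let $n_1,n_2\ge\max\{2,\alpha n\}$. Then $cM_2-CD^2\le\sigma^2\le CnD^2$. If $\sigma>0$, put $\delta=C_0D/\sigma$ for a suitable $C_0$. Then $\phi$ has no complex zeros in $|t|<1/\delta$, and $|\gamma_r|\le r!\,\delta^{r-2}$ for $r\ge3$. The constants depend only on $\alpha$.*

**Lemma 2.** *In the setting of Lemma 1:*

*(i) $d_W+d_K\le C\delta$.*

*(ii) If $\delta\le c$, then $\min\{d_W,d_K\}\ge c(|\gamma_3|+|\gamma_4|)-C\delta^3$.*

*(iii) Let $\delta\le1/8$, $\Theta\ge1/(4\delta)$ and $0<\varepsilon\le1$. If $|\phi(t)|\le\varepsilon^2$ for $1/(8\delta)\le|t|\le\Theta$, then*
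$$d_W+d_K\le C\big(|\gamma_3|+\delta^2+\Theta^{-1}+\varepsilon\log\Theta\big).$$

**Lemma 3.** *If $n_1=n_2\ge4$, then*
$$\sigma^2=\tfrac14M_2+O(D^2),\qquad\kappa_3=-\tfrac34\Gamma_3+O(D^3),\qquad\kappa_4=-\tfrac18M_4+\tfrac32\Gamma_4+O(D^4).$$

## 4 The $k$-NN and Friedman–Rafsky Marginals

We now estimate these quantities for the two Gibbs measures, starting from some elementary inequalities.

**$k$-NN.** Suppose that $M\ge2k$ vertices $l\notin\{i,j\}$ satisfy $w_{il}\ge\beta w_{ij}$. Then
$$\mu_{j\to i}\le\frac{2k}{\beta M}.\tag{1}$$
Indeed, a set $U_i\ni j$ omits at least $M/2$ of these vertices. Exchanging $j$ for one of them multiplies the probability by at least $\beta$, and each new set arises at most $k$ times.

In the other direction, let $S$ be a set of fewer than $k$ vertices other than $i,j$. Then
$$\frac{\mu_{j\to i}}{1-\mu_{j\to i}}\ge\frac{(k-|S|)\,w_{ij}}{\sum_{l\notin S\cup\{i,j\}}w_{il}}.\tag{2}$$
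To see this, note that a set $U_i\not\ni j$ has at least $k-|S|$ elements $l\notin S$. Now sum the identity $\Pr(U_i)=\Pr(U_i-l+j)\,w_{il}/w_{ij}$ over all such pairs $(U_i,l)$.

**Friedman–Rafsky.** By Kirchhoff's formula, $\mu_{ij}=w_{ij}R_{ij}$, where $R_{ij}$ is the effective resistance for the conductances $w$. By Rayleigh's principle, $R_{ij}$ is non-increasing in each conductance [21, Chapters 2 and 4]. Hence, if all weights inside a set $S\ni i,j$ are at least $\beta w_{ij}$, comparison with a complete graph gives
$$\mu_{ij}\le\frac{2}{\beta|S|}.\tag{3}$$
Shorting all vertices other than $i$ gives $\mu_{ij}\ge w_{ij}/Z_i$, so (2) holds for FR as well. Finally, for FR and 1-NN alike, any third vertex $l$ gives
$$m_{ij}\le w_{ij}/w_{il}+w_{ij}/w_{jl}.\tag{4}$$

**Negative correlation.** For edges $e\ne f$, which are directed in the $k$-NN case, put $c_{ef}=\mu_e\mu_f-\Pr(e,f\in U)$. In both models $c_{ef}\ge0$. For trees this is in [21, Chapter 4], and for $k$-NN it follows from Newton's inequalities for elementary symmetric polynomials. Since $|U|$ is constant, we have
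$$\sum_{f\ne e}c_{ef}=\mu_e(1-\mu_e),\qquad \partial\mu_e=\sum_{f\ne e}c_{ef}\,(\partial\log w_e-\partial\log w_f)\tag{5}$$
for any variation $\partial$ of the weights.

**Degrees.** At zero temperature it is classical that the degrees are $O(k)$. The same is true at every temperature.

**Lemma 4.** *For both tests, every norm, every set of points in $\mathbb R^d$ and every $\lambda>0$, we have $D\le33\cdot81^d\,k$.*

**Moderate temperatures.** Here the weights are spread over neighbourhoods of radius $h=\lambda+(k/n)^{1/d}$. These neighbourhoods carry many triangles, which skew the null.

**Lemma 5.** *In the setting of Theorem 3(a), if $\lambda\to0$, then $M_2\asymp_Pk^2h^{-d}$ and $\Gamma_3\asymp_Pk^3h^{-d}$.*

**Low temperatures.** When $k=1$ and $\tau$ is small, most marginals are close to $0$ or $1$. We measure this by $V=\sum_e\mu_e(1-\mu_e)$.

**Lemma 6.** *For regular data and $k=1$, we have $\mathbb EV\le Cn\tau$ and $\Gamma_3+\Gamma_4\le CV$.*

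So the skewness is small. Even so, there are enough near ties between distances to destroy the lattice structure of the classical statistic.

**Lemma 7.** *Let the data be regular and $k=1$. For every $t_0>0$ there is $K=K(P,Q,t_0)$ with the following property. If $\tau\to0$ and $n\tau\ge K\log n$, then w.h.p.*
$$\Gamma_3\ge cn\tau\qquad\text{and}\qquad\sup_{t_0\le|t|\le1/\tau}|\mathbb E_s\mathrm e^{\mathrm itT}|\le n^{-10}.$$

## 5 Conclusion

The permutation null of a differentiable graph test lies within $O(k/\sigma)$ of the normal law, and this order is attained over a wide range of temperatures. For the FR and 1-NN tests, very light smoothing removes the lattice error before it creates appreciable skewness, and the error falls to order $1/n$. Our constants depend on the dimension, so the results do not address growing $d$. The exact rates for unequal samples, and in the window between parts (b) and (c) of Theorem 3, remain open.

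## A Proofs

### Proof of Lemma 1

*Step 1: a zero-free disc.* Let $\eta$ be uniform among the vectors in $\{0,1\}^I$ with a given number of ones. Call a complex polynomial
$$H=\text{const}+\sum_ih_i\eta_i+\sum_{i<j}J_{ij}\eta_i\eta_j$$
*admissible* if $|h_i|+\sum_j|J_{ij}|\le1/30$ for all $i$. Fixing coordinates and taking convex combinations both preserve admissibility. We claim that for admissible $H$,
$$\mathbb E\mathrm e^H\ne0\qquad\text{and}\qquad|\mathbb E[\mathrm e^H\mid\eta_v=b]|\le2|\mathbb E\mathrm e^H|$$
whenever $\Pr(\eta_v=b)>0$.

We induct on $|I|$. The claim is trivial if $\eta$ is deterministic. Otherwise fix $v$, and for $u\ne v$ put
$$A_b=\mathbb E[\mathrm e^H\mid\eta_v=b],\qquad A_{b,u}=\mathbb E[\mathrm e^H\mid\eta_v=b,\ \eta_u=1-b].$$
Since the number of ones is fixed, $A_b$ is the average of $A_{b,u}$ over $u$. By induction, $A_1\ne0$ and $|A_{1,u}|\le2|A_1|$.

Write $A_{b,u}=\mathbb E'\mathrm e^{H_b}$, where $\mathbb E'$ averages over the coordinates outside $\{u,v\}$. Their law does not depend on $b$. For $H_t=(1-t)H_0+tH_1$, the induction hypothesis gives $\mathbb E'\mathrm e^{H_t}\neq0$ and
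$$\Big|\frac{d}{dt}\log\mathbb E'\mathrm e^{H_t}\Big|\le|h_u|+|h_v|+2\sum_j(|J_{uj}|+|J_{vj}|)\le\frac4{30}.$$
As $\mathrm e^{4/30}-1<1/6$, we get $|A_{0,u}-A_{1,u}|\le|A_{1,u}|/6$, and so $|A_0-A_1|\le|A_1|/3$. Now $\mathbb E\mathrm e^H$ is a convex combination of $A_0$ and $A_1$. Its modulus is thus at least $\frac23|A_1|\ge\frac12|A_0|$, which proves the claim.

With $\eta_i=(1+s_i)/2$ we have $T=\sum_{i<j}m_{ij}(\eta_i+\eta_j-2\eta_i\eta_j)$. Hence $\mathbb E_s\mathrm e^{zT}\ne0$ for $|z|\le1/(90D)$.

*Step 2: the variance.* We use the standard Hoeffding decomposition, as in [7]. Let $\bar m$ be the mean off-diagonal entry of $m$, and put
$$b_i=\frac1{n-2}\sum_{j\ne i}(m_{ij}-\bar m),\qquad a_{ij}=m_{ij}-\bar m-b_i-b_j\quad(i\neq j).$$
Then $\sum_ib_i=0$, the rows of $a$ sum to zero, and $|m_{ij}-a_{ij}|\le CD/n$. In particular, $\|a\|_{\rm op}\le\max_i\sum_j|a_{ij}|\le CD$. We have $T-\mathbb E_sT=-\frac12(T_1+T_2)$, where
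$$T_1=(n_1-n_2)\sum_ib_is_i,$$
$$T_2=\sum_{i<j}a_{ij}s_is_j=4\sum_{i<j}a_{ij}\eta_i\eta_j=4\sum_{i<j}a_{ij}(1-\eta_i)(1-\eta_j).$$
Write $\|a\|^2=\sum_{i<j}a_{ij}^2$, and let $(x)_j$ denote the falling factorial. The vanishing row sums give $\mathbb E_sT_1T_2=0$ and
$$\mathbb E_sT_1^2=\frac{4n_1n_2}{(n)_2}(n_1-n_2)^2\sum_ib_i^2,\qquad\mathbb E_sT_2^2=\frac{16(n_1)_2(n_2)_2}{(n)_4}\|a\|^2.\tag{6}$$
For the last identity, note that the entries $a_f$ sum to $-2a_e$ over the pairs $f$ meeting $e$ in one vertex, and to $a_e$ over the pairs disjoint from $e$. Both bounds on $\sigma^2$ follow from (6).

*Step 3: independent signs.* Draw $N\sim\mathrm{Bin}(n,1/2)$ independently of $s$. If $N\le n_1$, flip $n_1-N$ uniformly chosen positive entries of $s$. Otherwise flip $N-n_1$ uniformly chosen negative entries. The result $s'$ is uniform on $\{\pm1\}^n$. The two expressions for $T_2$ in terms of $\eta$, and their analogues for $T_1$, give
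$$\mathbb E[T_j(s')\mid s]=\theta_jT_j(s),\qquad\theta_j=\mathbb E\Big[\frac{(N)_j}{(n_1)_j}\mathbf 1_{N\le n_1}+\frac{(n-N)_j}{(n_2)_j}\mathbf 1_{N>n_1}\Big].\tag{7}$$
Here $\theta_j\ge\mathbb E(\min\{N,n-N\})_j/(n)_j\ge c$. Moreover, $\theta_2\to1$ when $n_1=n_2\to\infty$.

The Hanson–Wright estimate [22, proof of Theorem 1.1] states that
$$\mathbb E\mathrm e^{tT_2(s')}\le\mathrm e^{Ct^2\|a\|^2}\qquad\text{for }|t|\le c/\|a\|_{\rm op}.\tag{8}$$
For $T_1(s')$ we use $\cosh x\le\mathrm e^{x^2/2}$. By (6), (7), Jensen's inequality and Cauchy–Schwarz,
$$\Lambda(t):=\log\mathbb E_s\mathrm e^{t(T-\mathbb E_sT)}\le Ct^2\sigma^2\qquad\text{for real }|t|\le\rho:=c/D.$$

For small $c$, Step 1 shows that $\Lambda$ is analytic on $|z|\le\rho$. There $\operatorname{Re}\Lambda(z)\le\Lambda(\operatorname{Re}z)\le C\rho^2\sigma^2$, and $\Lambda(0)=0$. The Borel–Carathéodory bound on Taylor coefficients gives $|\kappa_r|/r!\le2C\sigma^2\rho^{2-r}$, as required. ∎

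### Proof of Lemma 2

Put $g(t)=(\phi(t)-\mathrm e^{-t^2/2})/t$. For $\Theta\ge1$,
$$d_K\le C\int_{-\Theta}^\Theta|g|+\frac C\Theta,\qquad d_W\le C\Big(\int_{-\Theta}^\Theta(|g|^2+|g'|^2)\Big)^{1/2}+\frac C\Theta.\tag{9}$$
The first bound is Esseen's inequality [23, XVI.3]. For the second, add an independent $Y/\Theta$ to both variables, where $\mathbb E|Y|<\infty$ and the characteristic function of $Y$ is supported in $[-1,1]$. This costs $C/\Theta$. Then apply $\|F\|_1\le C(\|F\|_2+\|xF\|_2)$ and Plancherel's identity to the difference $F$ of the two distribution functions.

Write $\phi(t)=\mathrm e^{-t^2/2+R(t)}$. For $|t|\le1/(8\delta)$, Lemma 1 gives $|R|\le t^2/7$ and $|R|+|tR'|\le C(|\gamma_3||t|^3+\delta^2t^4)$. On this range, therefore,
$$|g|+|g'|\le C(|\gamma_3|+\delta^2)\,\mathrm e^{-t^2/4}.$$
Taking $\Theta=1/(8\delta)$ proves (i), which is trivial if $\delta>1/8$.

For (iii), note that $|\phi''|\le1$. Taylor's formula with step $\varepsilon/2$ then gives $|\phi'|\le5\varepsilon$ for $1/(8\delta)\le|t|\le\Theta$. So this range adds at most $C(\varepsilon\log\Theta+\delta^2)$ to (9).

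For (ii), on $|t|\le1$ we have
$$\phi(t)-\mathrm e^{-t^2/2}=\mathrm e^{-t^2/2}\Big(-\frac{\mathrm i\gamma_3t^3}6+\frac{\gamma_4t^4}{24}\Big)+O\big(\delta|\gamma_3|+\delta|\gamma_4|+\delta^3\big).$$
Integrate against a fixed smooth bump $\psi\ge0$ supported in $[1/2,1]$. One main term is imaginary and the other real. So for small $\delta$ the integral has modulus at least $c(|\gamma_3|+|\gamma_4|)-C\delta^3$.

The integral also equals $\mathbb E_sf(\bar T)-\mathbb Ef(G)$, where $G\sim\mathcal N(0,1)$ and $f(x)=\int\psi(t)\mathrm e^{\mathrm itx}dt$ is a Schwartz function. Its modulus is thus at most $\min\{\|f'\|_\infty d_W,\|f'\|_1d_K\}$. ∎

### Proof of Lemma 3

For $e=ij$ let $X_e=s_is_j$. With independent signs, the second, third and fourth cumulants of $\sum_em_eX_e$ are $M_2$, $6\Gamma_3$ and $24\Gamma_4-2M_4$. We must show that conditioning on $\sum_is_i=0$ changes the $r$th cumulant by $O(D^r)$, for $r\le4$.

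Expand this cumulant over tuples $(e_1,\dots,e_r)$, and let $q$ be the number of components of the multigraph that a tuple forms. Summing along a spanning forest shows that the tuples with a given $q$ have total weight $O(n^qD^r)$. So it suffices to show that $\kappa(X_{e_1},\dots,X_{e_r})$ changes by $O(n^{-q})$.

Under the conditioning, the moments $\rho_{2j}=\mathbb E_s[s_1\cdots s_{2j}]$ satisfy $(2j-1)\rho_{2j-2}+(n-2j+1)\rho_{2j}=0$. Hence $\rho_{2j}=O(n^{-j})$ for $j\le4$. This settles $q=1$.

For $q\ge2$ the joint cumulant vanishes for independent signs. Write the conditioned one as the usual sum, over partitions of the $r$ edges, of products of moments. Call a component *closed* if it is a double edge or a triangle. The product of the variables in a closed component is $1$.

Fix a non-empty family of closed components, and sum over the partitions that keep each of them within a block. This sum is a joint cumulant with at least two arguments, one of them constant, so it is zero. By inclusion–exclusion we may restrict to partitions that split every closed component.

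Every component has at most three edges. So in such a partition, each component has two vertices of odd degree in some block. The corresponding term is therefore $O(n^{-q})$. ∎

### Proof of Lemma 4

Rescale so that $\lambda=1$. Fix a vertex $o$ of weighted degree $D$, place it at the origin, and put $r_i=\|x_i\|$. The unit sphere can be covered by $\nu\le9^d$ sets of diameter at most $1/2$. This divides the other vertices into $\nu$ cones, with points at the origin assigned arbitrarily.

If $i,l$ lie in the same cone and $r_l\le r_i$, then $\ell_{il}\le r_i-r_l/2$. Thus
$$w_{il}\ge\mathrm e^{r_l/2}w_{io}.\tag{10}$$
A *shell of level* $q\in\{0,1,\dots\}$ consists of the vertices of one cone with $q\le r_i<q+1$. Within it, $w_{il}\ge\mathrm e^{-1-q/2}$ and $\mathrm e^{-q-1}\le w_{io}\le\mathrm e^{-q}$.

*$k$-NN.* Consider one cone. By (1), a shell of level $q$ with $b>2k$ vertices contributes at most
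$$\frac{2kb}{b-1}\,\mathrm e^{1-q/2}\le3k\,\mathrm e^{1-q/2}$$
to $\sum_i\mu_{o\to i}$. Together these shells contribute at most $21k$.

List the remaining vertices of the cone by increasing $r_i$. There are at most $2k$ on each level, so the $p$th has $r_i\ge p/(2k)-1$. If $p>2k$, apply (1) and (10) with its $2k$ immediate predecessors to get $\mu_{o\to i}\le\mathrm e^{1-p/(4k)}$. This bound is trivial for $p\le2k$, and it sums to at most $11k$.

Since $\sum_i\mu_{i\to o}=k$, we conclude that $D\le k+32\nu k$.

*FR.* Apply (3) to a shell together with $o$. It shows that $\sum_l\mu_{ol}\le2\mathrm e$ on each shell, and hence
$$\sum_l\mu_{ol}\,\mathrm e^{-r_l/2}\le14\nu.$$
Let $i,l$ be as in (10). In a tree containing $oi$ and $ol$, replacing $oi$ by $il$ gives another tree, and this map is injective. By (10) and negative correlation,
$$\Pr(oi,ol\in U)\le\mathrm e^{-r_l/2}\Pr(il,ol\in U)\le\mathrm e^{-r_l/2}\mu_{ol}\mu_{il}.$$
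Let $N_j$ be the number of tree neighbours of $o$ in cone $j$. Summing over pairs and using $\sum_i\mu_{il}\le D$, we obtain
$$\frac12\Big(\frac{D^2}\nu-D\Big)\le\sum_j\mathbb E\binom{N_j}2\le14\nu D.$$
Hence $D\le29\nu^2$. ∎

### Conventions for regular data

We use three devices in the remaining proofs.

*Subsequences.* To prove a relation $\asymp_P$, it suffices to find within every subsequence a further subsequence along which it holds.

*Poissonization.* The samples are distributed as independent Poisson processes with intensities $nP/2$ and $nQ/2$, conditioned on having $n/2$ points each. The conditioning event has probability at least $c/n$. So the probability of any event is at most $Cn$ times its *Poisson probability*.

*Sites.* Given $r\ge\lambda$ with $r\to0$, a *site* is a point $z\in20r\mathbb Z^d$ whose open ball $B(z,10r)$ lies in $\Omega$. These balls are disjoint, and their number has order $r^{-d}$. Let $G_z$ be the sum of $\mathrm e^{-\|x_l-z\|/\lambda}$ over the points $x_l\notin B(z,10r)$. Each point has at most $Cj^d$ sites within distance $(j+1)r$. Summing over $j\ge10$ gives the deterministic bound
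$$\sum_zG_z\le Cn\,\mathrm e^{-10r/\lambda}.\tag{11}$$

### Proof of Lemma 5

We have $6\Gamma_3=\operatorname{tr}(m^3)\le2DM_2$ and $D\le Ck$. So it suffices to bound $M_2$ from above and $\Gamma_3$ from below.

*Upper bound.* Divide $\Omega$ into $O(\lambda^{-d})$ cells of diameter at most $\lambda$. If $j$ lies in a cell with $b$ points, then $\mu_{j\to i}\le Ck/b$ for every $i$. This follows from (3) for FR. For $k$-NN it follows from (1) if $b\ge2k+2$, and is trivial otherwise. Each cell therefore contributes at most $CkD$ to $\sum_{i,j}\mu_{j\to i}^2$. Thus $M_2\le Ck^2\lambda^{-d}$. Since also $M_2\le2nk$, we get $M_2\le Ck^2h^{-d}$.

*Lower bound.* Use sites with $r=\max\{\lambda,c_1(k/n)^{1/d}\}$, where $c_1$ is chosen below, and put $N=nr^d\ge c_1^dk$. Choose $c_2,C_2$, depending only on $P,Q$, so that the expected number of points is at least $2c_2N$ in $B(z,r)$ and at most $C_2N/2$ in $B(z,10r)$. Take $c_1$ with $C_2c_1^d\le1/4$. If $k=1$, also take $c_1\le\inf\tau$, so that $r=\lambda$.

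Call $z$ *good* if $B(z,r)$ contains at least $\max\{3,c_2N\}$ points and $B(z,10r)$ contains at most $3+C_2N$. Along a subsequence we may assume that $N\to\infty$ or that $N$ is bounded. In either case a positive fraction of the sites is good w.h.p.:

- If $N\to\infty$, Chebyshev's inequality shows that each site is good with probability $1-o(1)$, uniformly. Apply Markov's inequality to the number of other sites.
- If $N$ is bounded, there are at least $cn$ sites. In the Poisson model they are good independently, each with probability at least $c$. Chernoff's bound gives failure probability at most $Cn\mathrm e^{-cn}$.

By (11), at least $cr^{-d}$ good sites also satisfy $G_z\le CN\mathrm e^{-10r/\lambda}$. Take such a site and two points $i,j\in B(z,r)$. Then
$$\sum_{l\notin B(z,10r)}w_{il}\le\mathrm e^{r/\lambda}G_z\le CNw_{ij}.$$
If $r=\lambda$, the points inside $B(z,10r)$ also have total weight at most $CNw_{ij}$, and we apply (2) with $S=\emptyset$. If $r>\lambda$, then $k\ge2$, and we let $S$ consist of the other points of $B(z,10r)$. In that case $|S|\le1+k/4\le3k/4$.

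Since $k/N\le C$, both cases give $m_{ij}\ge ck/N$. The ball $B(z,r)$ contains at least $cN^3$ triples, so it contributes at least $ck^3$ to $\Gamma_3$. Finally, $r$ has the same order as $h$. ∎

### Proof of Lemma 6

Let $e$ be the edge $ij$, or $j\to i$ for 1-NN. Move the point $x_j=x_i+\rho\theta$ along a ray, keeping all other points fixed. Then $\partial_\rho\ell_e=1$, while $\partial_\rho\ell_f\le1$ for every $f$, and $\partial_\rho\ell_f=0$ if $j\notin f$. By (5), for almost every $\rho$,
$$-\lambda\,\partial_\rho\mu_{j\to i}=\sum_{f\ne e}c_{ef}(1-\partial_\rho\ell_f)\ge\sum_{f\not\ni j}c_{ef}\ge0.$$
For 1-NN, every $f$ with $c_{ef}\ne0$ avoids $j$. For FR, every $f\ne e$ avoids $i$ or $j$. In both cases (5) yields
$$V\le\lambda\sum_{i\ne j}(-\partial_\rho\mu_{j\to i}).$$

Put $r=n^{-1/d}$ and write $\mu=\mu_{j\to i}$. By convexity, the ray meets $\Omega$ in an interval $[0,\rho_\theta]$. Use $\rho^{d-1}\le r^{d-1}+(\rho^{d-1}-r^{d-1})_+$ and integrate by parts to get
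$$\int_0^{\rho_\theta}(-\partial_\rho\mu)\,\rho^{d-1}d\rho\le r^{d-1}+\frac{d-1}r\int_0^{\rho_\theta}\mu\,\rho^{d-1}d\rho.$$
Now integrate over $\theta$ and the other points. The density of $x_j$ is bounded above and below, so
$$\mathbb E[-\partial_\rho\mu]\le\frac Cr\Big(\frac1n+\mathbb E\mu\Big).$$
Since $\sum_{i\ne j}\mu_{j\to i}\le2n$, we obtain $\mathbb EV\le C\lambda n/r=Cn\tau$.

Next consider a cycle of length three or four. For FR, no tree contains the whole cycle, so one of its edges has marginal at most $3/4$. For 1-NN, both directions of its longest edge have marginal at most $1/2$. The edges with these properties have total $m$-weight at most $4V$. For a fixed edge, the products of the other weights on the cycles through it sum to at most $D^2+D^3$. Lemma 4 completes the proof. ∎

### Proof of Lemma 7

*Step 1: near ties.* Use sites with $r=n^{-1/d}$. Call $z$ a *tie with parameter* $y\in[0,1]$ if $B(z,10r)$ contains exactly three points $u,v,v'$, all of them in $B(z,r)$, and
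$$\ell_{vv'}\le r/4,\qquad\ell_{uv}\ge r/2,\qquad\ell_{uv'}=\ell_{uv}+\lambda y.$$
For a Borel set $Y\subseteq[0,1]$, the Poisson probability of a tie with $y\in Y$ lies between $c\tau|Y|$ and $C\tau|Y|$. To see this, integrate over $v'$ in polar coordinates about $u$. For the lower bound, restrict to $v\in B(z,r/8)$ and $r/2\le\ell_{uv}\le3r/4$. Once $\tau\le1/8$, each sphere of radius $\ell_{uv}+\lambda y$ about $u$ meets $B(v,r/4)$ in area at least $cr^{d-1}$.

Call a site *quiet* if $G_z\le\mathrm e^{-9/\tau}$. By (11), only $O(n\mathrm e^{-1/\tau})=o(n\tau)$ sites are not quiet. Put $\xi=\mathrm e^{-1/(4\tau)}$ and $p(y)=1/(1+\mathrm e^{-y})$.

At a quiet tie, the three internal weights are at least $\mathrm e^{-2/\tau}$. Each of the three points has total weight at most $\mathrm e^{-8/\tau}$ to the outside. Moreover, $w_{uv},w_{uv'}\le\xi w_{vv'}$. The bound $m_{ij}\ge w_{ij}/Z_i$ therefore gives
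$$m_{uv}\ge p(y)-C\xi,\qquad m_{uv'}\ge1-p(y)-C\xi,\qquad m_{vv'}\ge1-C\xi.$$
We also have $m_{uv}\le p(y)+\xi$. For 1-NN, this is because $\mu_{v\to u}\le p(y)$ and $\mu_{u\to v}\le\xi$. For FR, restricting the network to the triangle gives
$$m_{uv}\le\frac{w_{uv}w_{vv'}+w_{uv}w_{uv'}}{w_{uv}w_{vv'}+w_{uv'}w_{vv'}+w_{uv}w_{uv'}}\le p(y)+\xi.$$
So each quiet tie has $m_{uv}=p(y)+O(\xi)$, and contributes at least $c$ to $\Gamma_3$.

*Step 2: ties for every frequency.* The derivative $p'$ is bounded above and below on $[0,1]$. Hence there is $\zeta=\zeta(t_0)>0$ such that
$$Y_t=\{y\in[0,1]:|\cos(tp(y))|\le1-2\zeta\}$$
has measure at least $1/2$ for every $t\ge t_0$.

Take a $\zeta/2$-net of $[t_0,1/\tau]$ with $O(n)$ points. For each net point $t$, Chernoff's bound gives at least $cn\tau$ ties with parameter in $Y_t$, except with Poisson probability $\mathrm e^{-cn\tau}$. For large $K$ this probability is at most $n^{-3}$, so we can take a union bound. Since $\xi/\tau\to0$, the following holds w.h.p.:

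> For every $t\in[t_0,1/\tau]$, at least $cn\tau$ quiet ties satisfy $|\cos(tm_{uv})|\le1-\zeta$.

In particular, $\Gamma_3\ge cn\tau$.

*Step 3: separation.* Let $q=\lceil(50/\zeta)\log n\rceil$. For each $t$ we select $q$ of these ties whose sites are at mutual distance at least $L=r\log^2n$. Each site has $O(\log^{2d}n)$ sites within distance $L$, so greedy selection works if $\tau\ge n^{-1/2}$.

If $\tau<n^{-1/2}$, the probability that some site has five ties within distance $L$ is at most $Cn^2(\tau\log^{2d}n)^5=o(1)$. Greedy selection then retains a fifth of the ties, which is enough for large $K$.

W.h.p. every ball of radius $L/8$ centred in $\Omega$ contains a data point. Indeed, take an $L/16$-net of $\Omega$ with $O(n)$ points. By convexity, each ball of radius $L/16$ about a net point is empty with probability at most $\mathrm e^{-c\log^2n}$.

For $i,j$ in different selected ties, apply (4) with a point $l$ within $L/8$ of their midpoint. Then $\ell_{il},\ell_{jl}\le\ell_{ij}-L/4$, and so $m_{ij}\le2\mathrm e^{-(\log^2n)/4}$. Let $\tilde T$ be the statistic with all these weights set to zero. Since $t\le n$, we have $|t(T-\tilde T)|=o(n^{-10})$ uniformly.

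*Step 4: factorization.* Let $s'$ be a vector of independent uniform signs. Writing the indicator of $\sum_is_i'=0$ as a Fourier integral gives
$$|\mathbb E_s\mathrm e^{\mathrm it\tilde T}|\le C\sqrt n\,\sup_\varphi\Big|\mathbb E\exp\Big(\mathrm it\tilde T(s')+\mathrm i\varphi\sum_is_i'\Big)\Big|.$$
Condition on all signs outside the $q$ selected pairs $(u,v)$. Up to a phase, the expectation is then a product of $q$ factors
$$\mathbb E\exp\big(\mathrm i(\vartheta s'_us'_v+b_1s'_u+b_2s'_v)\big),\qquad\vartheta=-tm_{uv}/2,$$
with real $b_1,b_2$. The squared modulus of such a factor is at most
$$\tfrac12\big(\cos^2(b_1+\vartheta)+\cos^2(b_1-\vartheta)\big)\le\tfrac12(1+|\cos2\vartheta|)\le1-\zeta/2.$$
Thus $|\mathbb E_s\mathrm e^{\mathrm it\tilde T}|\le C\sqrt n\,\mathrm e^{-\zeta q/4}\le Cn^{-12}$. Negative $t$ follow by conjugation. ∎

### Proof of Theorem 2

Combine Lemma 2(i) with Lemma 4. The bound $\sigma^2\le Cnk^2$ quoted after the theorem follows from Lemmas 1 and 4. ∎

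### Proof of Corollary 1

Let $\Pi$ be the limiting mixture of $P$ and $Q$, and let $B$ be an open ball with $\Pi(B)>0$. By inner regularity, there are $\varepsilon>0$ and finitely many disjoint cells of positive measure that carry two thirds or more of $\Pi(B)$, each having diameter at most $\varepsilon$ and distance at least $2\varepsilon$ from $B^c$. W.h.p. each cell contains at least $cn$ points, and together they contain at least half of the $b$ points in $B$.

For $k$-NN and a point $i$ in one of these cells, (1) gives $\sum_{j\notin B}\mu_{j\to i}\le Ck\mathrm e^{-\varepsilon/\lambda}$. Hence $\sum_{j\in B}m_{ij}\ge k/2$ for large $n$. The same holds for FR, whose marginals dominate the 1-NN marginals $w_{ij}/Z_i$.

So $\sum_{i,j\in B}m_{ij}\ge kb/4$, and Cauchy–Schwarz gives $\sum_{i,j\in B}m_{ij}^2\ge k^2/16$. As the support is infinite, there are arbitrarily many disjoint balls of positive measure. Therefore $M_2/k^2\to\infty$ in probability. Lemmas 1 and 4 give $\sigma/k\to\infty$ in probability, and Theorem 2 applies. ∎

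### Proof of Theorem 3

Passing to subsequences, we may assume that one of the following three cases holds. If $\tau$ is bounded away from zero in (b), the claimed rate agrees with (a).

**Case 1: part (a) with $\lambda\to0$.** Here $h\to0$. Lemmas 3, 4 and 5 give
$$\sigma^2\asymp_Pk^2h^{-d},\qquad|\gamma_3|\asymp_Ph^{d/2},\qquad\delta=O_P(h^{d/2}).$$
By Lemma 2(i) and (ii), $d_*\asymp_Ph^{d/2}$, which is the claimed order.

**Case 2: $k=1$ and $\tau\to0$.** By Lemma 6, the quantities $V$, $\Gamma_3$ and $\Gamma_4$ are $O_P(n\tau)=o_P(n)$. Since $\mu-\mu^4\le3\mu(1-\mu)$ on $[0,1]$, both $M_2$ and $M_4$ lie between $n-1-3V$ and $8n$. Lemma 3 gives
$$\sigma^2\asymp_Pn,\qquad|\gamma_4|\asymp_Pn^{-1},\qquad\gamma_3=O_P(\tau n^{-1/2}+n^{-3/2}).$$
By Lemma 2(i) and (ii), the order of $d_*$ thus always lies between $n^{-1}$ and $n^{-1/2}$.

For (b), use Lemma 4 to fix a constant $t_0\le1/(8C_0D)$, and take $K$ from Lemma 7. Then $|\gamma_3|\asymp_P\tau n^{-1/2}$, so Lemma 2(ii) gives the lower bound. Lemma 2(iii), with $\Theta=\sigma/\tau$ and $\varepsilon=n^{-5}$, gives the upper bound.

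For (c), we have $V\le1/8$ w.h.p. Each $\mu_e$ lies within $2\mu_e(1-\mu_e)$ of an integer, so every value of $T$ lies within $1/4$ of an integer. The distribution function of $\bar T$ is therefore constant on at least $c\sigma$ disjoint subintervals of $[-1,1]$, each of length $1/(2\sigma)$. The normal density is bounded below on $[-1,1]$. Hence $d_K\ge c/\sigma$ and $d_W\ge c\sigma\cdot\sigma^{-2}$.

**Case 3: $\beta=1/\lambda$ is bounded.** We must show that both distances stay away from zero. Put $\zeta=\beta k/n$, and let $a$ be the centred matrix from the proof of Lemma 1.

By (5), $|\partial_\beta\mu_e|\le\operatorname{diam}(\Omega)\,\mu_e$. At $\beta=0$ all marginals equal $2/n$ for FR and $k/(n-1)$ for $k$-NN. So all marginals have order $k/n$ and lie within $C\zeta$ of that common value. Consequently,
$$|a_{ij}|\le C\zeta.\tag{12}$$

Fix two balls in $\Omega$ whose distance exceeds both their diameters. W.h.p. the sets $I$ and $J$ of points in them each have size at least $cn$. The rest of the argument is deterministic given this event. We claim that for distinct $i,i'\in I$ and distinct $j,j'\in J$,
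$$m_{ii'}+m_{jj'}-m_{ij}-m_{i'j'}\ge c\zeta.\tag{13}$$

For $k$-NN, the left side is a sum of four differences of the form
$$\mu_{i'\to i}-\mu_{j\to i}=\Big(1-\frac{w_{ij}}{w_{ii'}}\Big)\Pr(i'\in U_i,\ j\notin U_i)\ge c\beta\,\mu_{i'\to i}(1-\mu_{j\to i})\ge c\zeta.$$
Here we used negative correlation and $k=o(n)$.

For FR we compare with 1-NN. For any pair $i,j$, the two values of $m_{ij}$ differ by $w_{ij}\varrho_{ij}$, where
$$\varrho_{ij}=R_{ij}-1/Z_i-1/Z_j.$$
All weights lie in $[c,1]$. Write the potential of the unit current from $i$ to $j$ as $v=\mathbf 1_i/Z_i-\mathbf 1_j/Z_j+u$. For the graph Laplacian $\mathcal L$ we have
$$(\mathcal Lu)_l=w_{il}/Z_i-w_{jl}/Z_j=O(1/n).$$
The values of $\mathcal Lu$ at a maximizer and a minimizer of $u$ differ by at least $cn(\max u-\min u)$. So $\max u-\min u=O(n^{-2})$, and $\varrho_{ij}=u_i-u_j=O(n^{-2})$. Furthermore, since $\partial R_{ij}/\partial w_{ll'}=-(v_l-v_{l'})^2$,
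$$\partial_\beta R_{ij}=\sum_{l<l'}\ell_{ll'}w_{ll'}(v_l-v_{l'})^2=\sum_l\Big(\frac{\ell_{il}w_{il}}{Z_i^2}+\frac{\ell_{jl}w_{jl}}{Z_j^2}\Big)+O(n^{-2}).$$
The last sum equals $\partial_\beta(1/Z_i+1/Z_j)$. Thus $\partial_\beta(w_{ij}\varrho_{ij})=O(n^{-2})$, uniformly for bounded $\beta\geq0$. At $\beta=0$ the quantity $w_{ij}\varrho_{ij}$ is the same for all pairs. So the left sides of (13) for FR and 1-NN differ by $O(\beta/n^2)=o(\zeta)$, which proves the claim.

The left side of (13) is unchanged when $m$ is replaced by $a$. Averaging it shows that the mean of $a$ over one of $I\times I$, $J\times J$ and $I\times J$ has modulus at least $c\zeta$. Hence $\|a\|_{\rm op}\ge c\zeta n$. Together with (12), this shows that for independent signs $s'$, the fourth cumulant of $T_2(s')$ is
$$24\Gamma_4(a)-2M_4(a)=3\operatorname{tr}(a^4)+O(\zeta^4n^3)\ge c\zeta^4n^4\ge c\|a\|^4.$$
So $W=-T_2(s')/\|a\|$ satisfies $\mathbb EW^4\ge3+c$. Its eighth moment is bounded, by (8).

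Since $n_1=n_2$, we have $T_1=0$. Then (6) and (7) give $\mathbb E(\bar T-W)^2\to0$. Suppose that either distance tended to zero along a sequence of such data sets. Then $W$ would converge in law to $\mathcal N(0,1)$, and $\mathbb EW^4\to3$ by uniform integrability. This is a contradiction, so $d_*\ge c$ w.h.p. The upper bounds $d_K\le1$ and $d_W\le2$ always hold. ∎
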